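\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\bG}{\mathbb G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Optimal Portfolio Liquidation with Semimartingale Strategies\\ when Followers Learn from Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a liquidation problem with transient impact in which child orders respond to the market's conditional expectation of the investor's sales, given prices. The investor commits to her strategy, and the strategy determines the conditioning filtration. For constant coefficients and Gaussian data, and under a stability and a convexity condition, we reduce the problem to a linear one for the market's error covariance. We then determine exactly when concealment beats full disclosure. It never does if the market observes the aggregate order flow. If the market observes only prices and the unaffected price is volatile, concealment can pay and can even make round trips profitable. In this case, and for a deterministic initial position, the gain over a long horizon $T$ is $\Gamma T+O(1)$ with an explicit $\Gamma\ge0$ for a risk-averse investor. It is of exact order $T^3$ for a risk-neutral one.
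\end{abstract}

\section{Introduction}

Fix a horizon $T$, independent Brownian motions $W$ and $W^0$, and an independent Gaussian random variable $x_0$. We study the problem of minimizing
\begin{equation}\label{cost}
\bE\left[\int_{[0,T]}\Big(Y_{t-}\,dZ_t+\frac{\gamma_2}{2}\,d[Z]_t+\sigma\,d[Z,W]_t\Big)+\int_0^T\lambda X_t^2\,dt\right]
\end{equation}
over c\`adl\`ag semimartingales $Z$, where
\begin{equation}\label{dyn}
\left\{\begin{aligned}
&dX_t=-dZ_t,\\
&dY_t=-\rho Y_t\,dt+\gamma_1\,dC_t+\gamma_2\,dZ_t+\sigma\,dW_t,\\
&dC_t=-(\beta-\alpha)C_t\,dt+\alpha\,\bE[x_0-X_t\,|\,\mathcal G_t]\,dt,\\
&X_{0-}=x_0,\quad Y_{0-}=C_0=0,\quad X_T=0,
\end{aligned}\right.
\end{equation}
and $\mathcal G_t$ is the information contained in the price $S=\nu W^0-Y$ and in $C$ up to time $t$. Here $X$ is the inventory of a large investor, $Y$ is the transient price impact, $\sigma W$ represents noise trading, and $C$ counts the child orders that her sales provoke.

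If $\mathcal G_t$ is replaced by the trivial $\sigma$-field, this is the mean-field control problem of Fu, Horst and Xia \cite{FHX}. They obtain the equation for $C$ as the mean of a Hawkes flow. The same equation describes followers who trade in proportion to the volume they \emph{believe} the investor has sold. Read in this way, the mean-field model assumes that followers never look at prices. We ask what happens when they do. Every trade is then also a message. Should the investor disclose her trades, or hide them in the noise?

Under the standing assumption of Section \ref{sec-main}, the answer depends on the kind of noise.
\begin{itemize}
\item Hiding among noise traders never pays. If $\nu=0$, or if the aggregate order flow is public, full disclosure is optimal for every $\sigma$.
\item Hiding in the unaffected price can pay. If $\nu>0$ and $x_0$ is random, it pays for every horizon when $\sigma>0$ or $\lambda=0$. We give necessary and sufficient conditions in all remaining cases.
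\item If $x_0=0$, $\sigma=0$ and $\nu>0$, round trips with negative cost exist precisely beyond a critical horizon. This horizon is finite if and only if an explicit algebraic inequality holds. No such round trip exists when followers see nothing, or when they see everything.
\item If $x_0$ is deterministic and $\nu>0$, we find the long-run gain from concealment. For $\lambda>0$ we give an explicit policy that is optimal up to an error bounded in $T$.
\end{itemize}

\subsection{Liquidation models and disclosure}

The transient impact model is that of Obizhaeva and Wang \cite{OW}. Semimartingale strategies were studied in it by Lorenz and Schied \cite{LS}, Horst and Kivman \cite{HK} and Ackermann et al.\ \cite{AKU1,AKU2}. Our change of variables from $Y$ to $Y+\gamma_2X$ is of the kind used in \cite{AKU2}. Self-exciting order flow was considered by Alfonsi and Blanc \cite{AB}. Flow excited by the investor herself appears in Cay\'e and Muhle-Karbe \cite{CM}, Chen et al.\ \cite{CHT} and Fu et al.\ \cite{FHX1,FHX}. In these models the feedback depends on the actual or on the expected traded volume. The martingale part of the price is then irrelevant for the optimal strategy. In our model it is not.

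The choice between ``sunshine trading'' and concealment goes back to Admati and Pfleiderer \cite{AP} and Brunnermeier and Pedersen \cite{BP}; see Barone and Lillo \cite{BL} for recent evidence. Moallemi et al.\ \cite{MPV} and Choi et al.\ \cite{CLS} study linear equilibria in discrete time in which other traders filter a large order. Our investor instead commits to her strategy and internalizes its effect on expectations, as in any mean-field \emph{control} problem. Commitment in a Kyle model is studied by Bernhardt and Boulatov \cite{BB}. We use the notion of price manipulation of Huberman and Stanzl \cite{HS}.

\subsection{Contributions to control with signalling}

Linear-quadratic problems in which the control determines what another agent learns are hard in general, and linear strategies may fail to be optimal \cite{Wit}. They become tractable when the sender has a free channel, as in Bayesian persuasion \cite{KG}. Tamura \cite{Tam} reduced the static Gaussian problem to a semidefinite program for a covariance matrix. Sayin, Akyol and Ba\c sar \cite{SAB} did so for finitely many periods. Theirs is the closest work in method: our constraint set is the continuous-time version of theirs, and the Gaussian signals of Section \ref{sec-ver} are standard in that literature. For continuous-time information design see Ball \cite{Ball}, A\"id et al.\ \cite{ABCC} and Gu and Zhang \cite{GZ}.

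In our problem there is no free channel, because the signal is the price. We first show that semimartingale strategies nevertheless separate trading from signalling exactly. Our main contribution is the analysis of the resulting program. It is settled by a test on deterministic paths, and it has an explicit solution in the long run. For $\sigma=0$ this solution shows the market a non-canonical transform of $W^0$, in the sense of L\'evy and of Hibino et al.\ \cite{HHM}. Such all-pass transforms appear in Bonart \cite{Bon} as a degree of freedom left open by price diffusivity. Here one of them is selected by optimality.

Section \ref{sec-main} states the model and the results. Section \ref{sec-ric} solves the Riccati equation of the fully informed market, and Section \ref{sec-ver} proves the reduction. Sections \ref{sec-pay} and \ref{sec-long} treat the gain from concealment for fixed and for long horizons. Section \ref{sec-con} lists what remains open.

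\textbf{Notation.} We write $\preceq$ for the order on symmetric matrices, $D^+$ for the pseudo-inverse, $e_i$ for the unit vectors, and $L[h]=h^\top Lh$. All filtrations are complete and right-continuous. Given a filtration $\bG$ and a process $R$, we write $\hat R_t=\bE[R_t|\mathcal G_t]$ for the optional projection and $\check R=R-\hat R$ for the hidden part.

\section{Model and main results}\label{sec-main}

\subsection{Expectations formed from prices}

Let $\bF$ be generated by $(x_0,W,W^0)$, and let $M=\nu W^0$ be the unaffected price. As in \cite{FHX}, the set $\mathscr A$ of admissible strategies consists of the c\`adl\`ag $\bF$-semimartingales with
\[
Z_{0-}=0,\qquad Z_T=x_0,\qquad \bE\Big[[Z]_T+\sup_{t\le T}Z_t^2\Big]<\infty .
\]
For $Z\in\mathscr A$ and a subfiltration $\bG=(\mathcal G_t)_{t<T}$ of $\bF$, let $J(Z,\bG)$ be the cost \eqref{cost} under the dynamics \eqref{dyn}.

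Followers know their own orders. What they learn from the price is therefore the price net of their own impact,
\[
S^0=M-Y^0,\qquad dY^0_t=-\rho Y^0_t\,dt+\gamma_2\,dZ_t+\sigma\,dW_t,\qquad Y^0_{0-}=0 .
\]
Let $\bG^Z$ be the filtration generated by $S^0$. This definition involves no fixed point. If $C$ is computed with $\bG^Z$, then $\bG^Z$ is also the filtration generated by $(S,C)$, because $S_t=S^0_t-\gamma_1\int_0^te^{-\rho(t-s)}dC_s$.

We call $(Z,\bG)$ an \emph{admissible pair} if $Z\in\mathscr A$ and $\bG^Z\subset\bG\subset\bF$. Such a pair describes an investor who trades and also makes public announcements. We compare three values:
\[
V=\inf_{Z\in\mathscr A}J(Z,\bG^Z),\qquad
V^{\rm ann}=\inf_{(Z,\bG)\text{ admissible}}J(Z,\bG),\qquad
V^\circ=\inf_{Z\in\mathscr A}J(Z,\bF).
\]
The last is the value under full disclosure. The \emph{gain from concealment} is
\[
\Pi=V^\circ-V .
\]

The following \textbf{standing assumption} is in force in all statements.
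\begin{enumerate}
\item The coefficients are constants with $\gamma_1,\gamma_2,\alpha,\rho>0$ and $\lambda,\sigma,\nu\ge0$.
\item $\kappa:=\beta-\alpha>0$ and $a:=\gamma_2\rho-\gamma_1\alpha+\lambda>0$. We put $\tilde a=\gamma_2\rho+\lambda$.
\item The position $x_0$ is Gaussian, possibly constant, and independent of $(W,W^0)$.
\end{enumerate}
The second condition is the one imposed in \cite{FHX}. We do not need $\alpha$ to be small.

\subsection{The value under full disclosure}

We use a state variable that does not move when the investor trades a block:
\begin{equation}\label{theta}
\theta=(y,w)^\top,\qquad y=Y+\gamma_2X,\qquad w=\alpha x_0-\kappa C .
\end{equation}
Put
\[
\cA=\begin{pmatrix}-\rho&\gamma_1\\0&-\kappa\end{pmatrix},\quad
\cB=\begin{pmatrix}\gamma_2\rho-\gamma_1\alpha\\ \kappa\alpha\end{pmatrix},\quad
\cE=\begin{pmatrix}\gamma_1\\-\kappa\end{pmatrix},\quad
c(X,\theta)=aX^2+X(\gamma_1w-\rho y).
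\]
With $u=w-\alpha X$ we have
\begin{equation}\label{alg}
\cA\theta+\cB X=-\rho(y-\gamma_2X)e_1+\cE u,\qquad c(X,\theta)=\lambda X^2+X(\cA\theta+\cB X)_1 .
\end{equation}
We show in Section \ref{sec-ric} that the Riccati equation
\begin{equation}\label{ric}
P'=\cA^\top P+P\cA-a\,k^\top k,\qquad k=-\frac1a\Big(\cB^\top P+\frac12(-\rho,\gamma_1)\Big),\qquad P(0)=0,
\end{equation}
has a global solution. We write $P_t=P(T-t)$ and $k_t=k(T-t)$, and define
\[
q(\tau)=-P_{11}(\tau),\qquad g(\tau)=\gamma_2^2\rho\,q(\tau)-\frac{\tilde a+\lambda}{2}.
\]
For $s\in[0,T]$, the cost of selling one share when the followers wake up at time $s$ is
\begin{equation}\label{vs}
v_s=\frac{\gamma_2}{2}+\inf_{X\in L^2(0,s)}\left\{\int_0^s(\lambda X_t^2+X_t\dot y_t)\,dt+P_s\big[(y_s,\alpha)^\top\big]\right\},
\end{equation}
where $\dot y=-\rho(y-\gamma_2X)$ and $y_0=\gamma_2$. It may equal $-\infty$ if $s>0$. The long-run constants are
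\begin{gather*}
b=\Big(\lambda\rho^2+\tilde a\kappa^2+\rho\kappa\big(\gamma_1\alpha+2\sqrt{a\lambda}\big)\Big)^{1/2},\qquad
\chi=\frac{\sqrt a\,\rho+b+\sqrt\lambda\,\kappa}{\rho+\kappa},\\
g_\infty=\frac{\gamma_2^2\rho^2}{2\chi^2}-\frac{\tilde a+\lambda}{2},\qquad
\bar k_1=\frac{\rho}{\sqrt a\,\chi},\qquad
\bar k_2=\frac{1-\sqrt{\lambda/a}-\gamma_2\bar k_1}{\alpha}.
\end{gather*}
The decisive inequality will be
\begin{equation}\label{crit}
\chi<\sqrt{\tilde a}-\sqrt\lambda .
\end{equation}
It always holds if $\lambda=0$; see Proposition \ref{prop-ric}.

\subsection{The main results}

Everything the market does not know turns out to be determined by the uncontrolled Gaussian process
\[
\xi_t=(\eta_t,M_t,x_0)^\top,\qquad \eta_t=\gamma_2x_0+\sigma W_t-\rho\int_0^tM_s\,ds .
\]
It has drift $N\xi_t$ with $N=-\rho e_1e_2^\top$, and noise covariance $Q=\operatorname{diag}(\sigma^2,\nu^2,0)$. Let $\Sigma_t=\Cov(\xi_t)$. Let $\mathscr H$ be the set of bounded measurable functions $H$ on $[0,T]$, with values in the positive semidefinite $3\times3$ matrices, such that
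\begin{equation}\label{H}
H_0\preceq\Sigma_0,\qquad H_t-H_s\preceq\int_s^t\big(NH_r+H_rN^\top+Q\big)\,dr\quad\text{for }s\le t .
\end{equation}
These functions have finite variation. By the product rule, \eqref{H} is equivalent to
\begin{equation}\label{H2}
\Lambda_t:=e^{-Nt}(\Sigma_t-H_t)e^{-N^\top t}\quad\text{is positive semidefinite and nondecreasing.}
\end{equation}
Finally, define symmetric matrices $L_t$ as follows. For $h=(\eta,m,x)^\top$ put $X=(\eta-m)/\gamma_2$ and $\theta=(\eta,\alpha x)^\top$, and let
\begin{equation}\label{L}
L_t[h]=\lambda X^2-\rho m\big(X+2(P_t\theta)_1\big)+\dot P_t[\theta].
\end{equation}

\begin{theorem}\label{thm-red}
We have $V^\circ=v_0\,\bE[x_0^2]-\sigma^2\int_0^Tq(\tau)\,d\tau$, and this value is attained under full disclosure by the feedback $X_t=k_t\theta_t$, $t<T$. Moreover,
\[
V=V^{\rm ann}=V^\circ+\inf_{H\in\mathscr H}\int_0^T\tr(L_tH_t)\,dt .
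\]
The infimum defining $V$ may be restricted to strategies that are jointly Gaussian with $(x_0,W,W^0)$.
\end{theorem}

In particular $0\le\Pi<\infty$, and the right to make announcements has no value. The next result decides in every case whether $\Pi>0$.

\begin{theorem}\label{thm-pay}
\begin{itemize}
\item[i)] $J(Z,\bG)\ge V^\circ$ for every admissible pair for which $M$ is $\bG$-adapted. In particular, $\Pi=0$ if $\nu=0$.
\end{itemize}
In the remaining statements let $\nu>0$.
\begin{itemize}
\item[ii)] If $\Var(x_0)>0$ and $\sigma>0$, then $\Pi>0$ for every $T$.
\item[iii)] If $\Var(x_0)>0$ and $\sigma=0$, then $\Pi>0$ if and only if $\inf_sv_s<v_0$. This holds for every $T$ if $\lambda=0$. Furthermore, $\Pi\le\Var(x_0)(v_0-\inf_sv_s)$, and $\Pi$ converges to this bound as $\nu\to\infty$.
\item[iv)] If $\Var(x_0)=0$ and $\sigma>0$, then $\Pi>0$ if and only if $g(\tau)^2>\tilde a\big(\lambda+g'(\tau)/\rho\big)$ for some $\tau\in[0,T]$.
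\item[v)] If $\Var(x_0)=0$ and $\sigma=0$, then $\Pi>0$ if and only if
\begin{equation}\label{coth}
g(T-s)>\sqrt{\lambda\tilde a}\,\coth\big(\rho s\sqrt{\lambda/\tilde a}\big)\qquad\text{for some }s\in(0,T].
\end{equation}
For $\lambda=0$ the right side is read as $\tilde a/(\rho s)$. Condition \eqref{coth} is equivalent to $T>T^*$ for some $T^*\in(0,\infty]$ that does not depend on $\nu$. We have $T^*<\infty$ if and only if \eqref{crit} holds.
\end{itemize}
\end{theorem}

\begin{remark}
A market that sees the aggregate flow $\gamma_2Z+\sigma W$ as well as the price knows $M$, so i) applies to it. If $x_0=0$ in v), then $V^\circ=0$, and $\Pi>0$ means that price manipulation is possible. The manipulator needs no outside information, since she can compute $M$ from the price and her own trades. By scaling, $V$ is proportional to $\nu^2$ in this case. For $T>T^*$ it thus tends to $-\infty$ as prices become noisier, while the value of the mean-field model is $0$ by Remark \ref{rem-blind}.
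\end{remark}

For long horizons we determine the size of the gain. Put $p(r)=\nu r+\sqrt{\nu^2r^2+\sigma^2}$.

\begin{theorem}\label{thm-long}
Let $x_0$ be deterministic and $\nu>0$, and let $T\to\infty$.
\begin{itemize}
\item[i)] If $\lambda>0$, then $\Pi=\Gamma T+O(1)$, where
\[
\Gamma=\frac{\nu}{\rho\gamma_2^2}\,\max_{r\ge0}\;p(r)\big(2g_\infty r-\tilde a-\lambda r^2\big)^+ .
\]
We have $\Gamma>0$ if and only if \eqref{crit} holds.
\item[ii)] Suppose that $\lambda>0$ and that \eqref{crit} holds. Let $r_*$ be a maximizer in i), and put
\[
\delta=\frac{\rho\nu}{\sqrt{\nu^2r_*^2+\sigma^2}},\qquad
\Xi_t=\int_0^te^{\delta s}\big(\sigma\,dW_s+p(r_*)\,dW^0_s\big),\qquad
\pi_t=\frac{\Cov(\xi_t,\Xi_t)}{\Var(\Xi_t)} .
\]
Let $\bG^*$ be generated by $\xi-\pi\Xi$. There is an admissible pair $(Z^*,\bG^*)$ whose inventory is
\begin{equation}\label{Xstar}
X^*_t=\bar k\theta_t+\Big(\frac{\pi_{1,t}-\pi_{2,t}}{\gamma_2}-\bar k_1\pi_{1,t}\Big)\Xi_t,\qquad t<T,
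\end{equation}
and $J(Z^*,\bG^*)=V+O(1)$. If $\sigma=0$, then
\[
r_*=\frac{2g_\infty+\sqrt{4g_\infty^2-3\lambda\tilde a}}{3\lambda},
\]
and no announcement is needed: $J(Z^*,\bG^{Z^*})=J(Z^*,\bG^*)$.
\item[iii)] If $\lambda=0$, then $\Pi/T^3\to K\rho\nu^2g_\infty/\gamma_2^2>0$. Here $K$ is a universal constant with $0.349<K<0.360$.
\end{itemize}
\end{theorem}

The policy in ii) keeps the market ignorant of a single number, the exponentially weighted sum $\Xi_t$ of past shocks. As an example, take $\gamma_1=\gamma_2=\rho=\beta=1$, $\alpha=0.8$, $\lambda=0.01$ and $\sigma=0$. The two sides of \eqref{crit} are about $0.797$ and $0.905$, and we get $r_*\approx36$ and $\Gamma\approx430\,\nu^2$.

\section{The Riccati equation}\label{sec-ric}

Equation \eqref{ric} is equivalent to the identity
\begin{equation}\label{square}
c(X,\theta)+2\theta^\top P_t(\cA\theta+\cB X)+\dot P_t[\theta]=a(X-k_t\theta)^2\qquad\text{for all }X,\theta .
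\end{equation}
The form $c$ is indefinite. We therefore use the classical frequency-domain method \cite{Wil}.

\begin{proposition}\label{prop-ric}
\begin{itemize}
\item[i)] Equation \eqref{ric} has a real analytic, nonincreasing solution on $[0,\infty)$. The number $P(\tau)[\theta_0]$ is the minimum of $\int_0^\tau c(X,\theta)\,dt$ over $X\in L^2(0,\tau)$, where $\dot\theta=\cA\theta+\cB X$ starts at $\theta_0$.
\item[ii)] $g(\tau)$ increases to $g_\infty$, and $g_\infty>-\sqrt{\lambda\tilde a}$. Condition \eqref{crit} is equivalent to $g_\infty>\sqrt{\lambda\tilde a}$. In particular, it holds if $\lambda=0$.
\item[iii)] If $\lambda>0$, then $P(\tau)$ and $k(\tau)$ converge exponentially fast. The limit of $k$ is $\bar k$, and the matrix $\cA+\cB\bar k$ is stable.
\end{itemize}
\end{proposition}

\begin{proof}
For $X\in L^2(\mathbb R_+)$ let $\mathcal J(\theta_0,X)=\int_0^\infty c(X,\theta)\,dt$. By \eqref{alg} the integrand is $\lambda X^2+X\dot y$. A direct computation gives, for $s=i\omega$,
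\[
\lambda+\operatorname{Re}\frac{s}{s+\rho}\Big(a-\lambda+\frac{\gamma_1\alpha\kappa}{s+\kappa}\Big)
=\frac{a\omega^4+(\lambda\rho^2+\tilde a\kappa^2+\gamma_1\alpha\rho\kappa)\omega^2+\lambda\rho^2\kappa^2}{(\rho^2+\omega^2)(\kappa^2+\omega^2)}
=|\Phi(s)|^2,
\]
where
\[
\Phi(s)=\frac{\sqrt a\,s^2+bs+\sqrt\lambda\,\rho\kappa}{(s+\rho)(s+\kappa)} .
\]
We also write $\Phi$ for the causal operator on $L^2(\mathbb R_+)$ with this transfer function. Plancherel's theorem yields
\begin{equation}\label{planch}
\mathcal J(\theta_0,X)=\|\Phi X\|^2+\int_0^\infty X_t\,(-\rho,\gamma_1)e^{\cA t}\theta_0\,dt .
\end{equation}

i) The operator $\Phi$ is $\sqrt a$ times the identity plus a Volterra operator with bounded kernel. Hence there is $\epsilon_\tau>0$ with $\|\Phi X\|\ge\epsilon_\tau\|X\|$ for all $X$ supported in $[0,\tau]$. Note that $c(0,\theta)=0$. For $\tau'\le\tau$, the infimum of $\int_0^{\tau'}c\,dt$ therefore lies in $[-C_\tau|\theta_0|^2,0]$, and it is nonincreasing in $\tau'$. By \eqref{square} it is attained and equals $P(\tau')[\theta_0]$ as long as $P$ exists. So $P$ cannot explode. It is analytic because it solves a polynomial differential equation.

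ii) We have $\langle e^{-\rho\cdot},\Phi X\rangle=\Phi(\rho)\langle e^{-\rho\cdot},X\rangle$ and $\Phi(\rho)=\chi/2$. Thus \eqref{planch} becomes
\begin{equation}\label{e1}
\mathcal J(e_1,X)=\Big\|\Phi X-\frac\rho\chi e^{-\rho\cdot}\Big\|^2-\frac{\rho}{2\chi^2}.
\end{equation}
The rational function $\Phi$ has no zeros in the open right half-plane. It is therefore outer, and the operator has dense range. Compactly supported controls are dense as well, so $q(\tau)\uparrow\rho/(2\chi^2)$. This proves $g\uparrow g_\infty$.

Next, $2\big(g_\infty\pm\sqrt{\lambda\tilde a}\big)=(\gamma_2\rho/\chi)^2-(\sqrt{\tilde a}\mp\sqrt\lambda)^2$ and $\gamma_2\rho=\tilde a-\lambda$. So $g_\infty\pm\sqrt{\lambda\tilde a}>0$ if and only if $\chi<\sqrt{\tilde a}\pm\sqrt\lambda$. The inequality with the plus sign always holds. Indeed, with $d=\sqrt{\tilde a}-\sqrt a>0$ it reads $b<(d+\sqrt\lambda)\rho+\sqrt{\tilde a}\,\kappa$, and
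\[
\big((d+\sqrt\lambda)\rho+\sqrt{\tilde a}\,\kappa\big)^2-b^2=d\,(d+2\sqrt\lambda)\,\rho(\rho+\kappa)>0 .
\]

iii) For $\lambda>0$ the operator $\Phi$ is invertible. Hence $\mathcal J(\theta_0,\cdot)$ has a minimizer. Its value is $\bar P[\theta_0]$, where $\bar P=\lim P(\tau)$ is a stationary point of \eqref{ric}. Let $k_\infty$ be the corresponding gain. Since $\cA$ is stable, $\theta_t\to0$ for every $X\in L^2$. The stationary version of \eqref{square} gives
\[
\mathcal J(\theta_0,X)=\bar P[\theta_0]+a\|X-k_\infty\theta\|^2 .
\]
So the minimizer is $X=k_\infty\theta$ for every $\theta_0$, and $\bar\cA=\cA+\cB k_\infty$ is stable. Using this feedback on $[0,\tau]$ shows that
\[
0\preceq P(\tau)-\bar P\preceq-e^{\bar\cA^\top\tau}\bar Pe^{\bar\cA\tau},
\]
which proves exponential convergence.

It remains to identify $k_\infty$. By \eqref{e1}, the minimizer for $\theta_0=e_1$ satisfies $\sqrt aX_0=\rho/\chi$. This gives the first entry. For $\theta=(\gamma_2,\alpha)^\top$ we have $\cA\theta+\cB=0$ and $c(1,\theta)=\lambda$. Hence $a(1-k_\infty\theta)^2=\lambda$. Since $1-k_\infty\theta=\det\bar\cA/\det\cA>0$, we conclude that $k_\infty=\bar k$.
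\end{proof}

\section{The verification argument}\label{sec-ver}

Define the following linear functions of $\xi$:
\[
X^p=\frac{\eta-M}{\gamma_2},\qquad \theta^p=(\eta,\alpha x_0)^\top,\qquad u^p=\alpha(x_0-X^p).
\]
The inventory $X^p$ pegs $S^0$ at zero. The market sees exactly the deviation from it.

\begin{lemma}\label{lem-peg}
Let $Z\in\mathscr A$ and $U=X-X^p$. Then $\bG^Z$ is generated by $U$. If $(Z,\bG)$ is admissible, then $(\check X,\check\theta)=(\check X^p,\check\theta^p)$ and
\begin{equation}\label{dtheta}
d\theta_t=(\cA\theta_t+\cB X_t-\cE\check u_t)\,dt+\sigma e_1\,dW_t,\qquad \theta_0=x_0(\gamma_2,\alpha)^\top .
\end{equation}
Moreover, $\vartheta=\theta-\theta^p$ solves
\begin{equation}\label{vartheta}
\dot\vartheta=\cA\vartheta+\cB U+\cE\hat u^p,\qquad\vartheta_0=0 .
\end{equation}
\end{lemma}

\begin{proof}
Integrating the equation for $Y^0$ gives $Y^0_t+\gamma_2X_t=\eta_t+\rho\int_0^tS^0_s\,ds$. Hence $\gamma_2U_t=S^0_t+\rho\int_0^tS^0_s\,ds$, and this relation has a causal inverse.

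For an admissible pair, the processes $U$, $C$ and $S$ are $\bG$-adapted. So are $w-\alpha x_0=-\kappa C$ and $y-\eta=\int_0^\cdot(\rho S+\gamma_1\dot C)\,ds$. This proves the claim on hidden parts.

Since $C$ is $\bG$-adapted, $\dot C=\hat u=u-\check u$. Together with \eqref{alg} this gives \eqref{dtheta}. By \eqref{alg} again, $d\theta^p=(\cA\theta^p+\cB X^p-\cE u^p)\,dt+\sigma e_1\,dW$. Subtracting and using $\check u=\check u^p$ gives \eqref{vartheta}.
\end{proof}

For any subfiltration $\bG$ of $\bF$, let $H^\bG_t=\bE[\check\xi_t\check\xi_t^\top]$ for $t<T$, and $H^\bG_T=0$. The cost splits into a square that the investor can remove and a term that depends on $\bG$ alone. Until the proof of Theorem \ref{thm-red}, $V^\circ$ stands for the expression in that theorem.

\begin{proposition}\label{prop-ver}
For every admissible pair,
\begin{equation}\label{split}
J(Z,\bG)=V^\circ+a\,\bE\int_0^T(\hat X_t-k_t\hat\theta_t)^2\,dt+\int_0^T\tr(L_tH^\bG_t)\,dt .
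\end{equation}
\end{proposition}

\begin{proof}
The product $XY$ vanishes at $0-$ and at $T$. Also $[X,Y]=-\gamma_2[Z]-\sigma[Z,W]$ and $2\int X_-\,dZ=x_0^2+[Z]_T$. Integration by parts therefore turns the first integral in \eqref{cost} into
\[
\frac{\gamma_2}{2}x_0^2+\int_0^TX_t(-\rho Y_t+\gamma_1\dot C_t)\,dt+\sigma\int_0^TX_{t-}\,dW_t .
\]
The last term has mean zero. Using $\dot C=u-\check u$ and \eqref{alg}, we get
\begin{equation}\label{J1}
J(Z,\bG)=\frac{\gamma_2}{2}\bE[x_0^2]+\bE\int_0^T\big(c(X_t,\theta_t)-\gamma_1X_t\check u_t\big)\,dt .
\end{equation}
We apply It\^o's formula to $P_t[\theta_t]$ in the filtration $\bF$. The local martingale is a martingale because $\bE\sup_t|\theta_t|^2<\infty$. With \eqref{dtheta}, \eqref{square} and $P_T=0$ we obtain
\[
J(Z,\bG)=V^\circ+\bE\int_0^T\Big(a(X_t-k_t\theta_t)^2-\check u_t\big(\gamma_1X_t+2\cE^\top P_t\theta_t\big)\Big)dt .
\]
Hidden parts are orthogonal to $L^2(\mathcal G_t)$. The expected integrand is thus $a\bE(\hat X_t-k_t\hat\theta_t)^2$ plus the expectation of the form
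\begin{equation}\label{L2}
a(X-k_t\theta)^2-(w-\alpha X)\big(\gamma_1X+2\cE^\top P_t\theta\big)
\end{equation}
at $(\check X_t,\check\theta_t)=(\check X^p_t,\check\theta^p_t)$. By \eqref{square} and \eqref{alg}, the form \eqref{L2} equals \eqref{L}, with $m=y-\gamma_2X$. Its expectation is therefore $\bE L_t[\check\xi_t]=\tr(L_tH^\bG_t)$.
\end{proof}

\begin{remark}\label{rem-blind}
Formula \eqref{J1} also holds for the trivial filtration, that is, for the model of \cite{FHX}. Let $x_0=0$ and $\sigma=0$. The cost is then $\bE\int(\lambda X^2+X\dot y)\,dt$. The pair $(\bE X,\bE y)$ follows the dynamics of Section \ref{sec-ric}, and the fluctuations follow the same dynamics with $\gamma_1=0$. By \eqref{planch} both contribute a nonnegative amount. Hence the value is $0$.
\end{remark}

\begin{lemma}\label{lem-build}
Let $\bG\subset\bF$ be such that $\hat\xi$ is a c\`adl\`ag $\bF$-semimartingale on $[0,T]$ with square integrable supremum and integrable quadratic variation. Let $\tilde k$ be a $C^1$ function with values in the row vectors. Then there is an admissible pair $(Z,\bG)$ with $\hat X=\tilde k\hat\theta$ on $[0,T)$.
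\end{lemma}

\begin{proof}
Insert
\begin{equation}\label{U}
U=\tilde k\vartheta+\tilde k\hat\theta^p-\hat X^p
\end{equation}
into \eqref{vartheta} and solve the resulting linear equation for $\vartheta$. Put $X=X^p+U$ on $[0,T)$ and $X_T=0$. Then $Z=x_0-X$ belongs to $\mathscr A$. Since $U$ is $\bG$-adapted, the pair is admissible. By uniqueness in \eqref{vartheta} its state is $\theta=\theta^p+\vartheta$. Now \eqref{U} says that $\hat X=\tilde k\hat\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-red}]
The statement on $V^\circ$ follows from Proposition \ref{prop-ver} and Lemma \ref{lem-build} with $\bG=\bF$.

\emph{Step 1: the lower bound.} The process $\zeta_t=e^{-Nt}(\xi_t-\bE\xi_t)$ is an $\bF$-martingale. For any $\bG\subset\bF$, its projection $\hat\zeta$ is a $\bG$-martingale with covariance $e^{-Nt}(\Sigma_t-H^\bG_t)e^{-N^\top t}$. By \eqref{H2}, $H^\bG\in\mathscr H$. So \eqref{split} gives
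\[
V\ge V^{\rm ann}\ge V^\circ+\inf_{H\in\mathscr H}\int_0^T\tr(L_tH_t)\,dt .
\]

\emph{Step 2: signals.} Fix $H\in\mathscr H$ and let $t_j=jT/n$. With $\Lambda$ from \eqref{H2}, put $\Lambda^0=0$ and $\Lambda^j=\Lambda_{t_j}$ for $1\le j<n$. We construct $\mathcal F_{t_j}$-measurable vectors $\psi_j$, jointly Gaussian with the data, such that for $\mathcal I_j=\sigma(\psi_1,\dots,\psi_j)$,
\[
\bE[\zeta_{t_j}|\mathcal I_j]=\psi_1+\dots+\psi_j,\qquad \Cov(\psi_1+\dots+\psi_j)=\Lambda^j .
\]
Suppose this has been done up to $j-1$. Then $R=\zeta_{t_j}-\sum_{i<j}\psi_i$ is independent of $\mathcal I_{j-1}$. Its covariance $D=\Cov(\zeta_{t_j})-\Lambda^{j-1}$ satisfies
\[
0\preceq\Delta\preceq D,\qquad\text{where }\Delta:=\Lambda^j-\Lambda^{j-1}.
\]
Let $\epsilon$ be the vector of $W$-integrals of three orthonormal functions on $(t_{j-1},t_j]$ with mean zero. It is standard normal. It is independent of $(R,\mathcal I_{j-1})$, because the increment of $\zeta$ involves $W$ only through $W_{t_j}-W_{t_{j-1}}$. Put
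\[
\psi_j=\Delta D^+R+(\Delta-\Delta D^+\Delta)^{1/2}\epsilon .
\]
Then $\Cov(\psi_j)=\Cov(\psi_j,R)=\Delta$. So $R-\psi_j$ is independent of $\mathcal I_j$, which completes the induction.

Let $\bG^n$ equal $\mathcal I_j$ on $[t_j,t_{j+1})$, with $\mathcal I_0$ trivial. For this filtration,
\[
\hat\xi_t=\bE\xi_t+e^{Nt}\sum_{t_j\le t}\psi_j .
\]
Hence $H^{\bG^n}_t\to H_t$ at every continuity point of $H$ in $(0,T)$. By dominated convergence, $\int\tr(LH^{\bG^n})\,dt\to\int\tr(LH)\,dt$.

\emph{Step 3: writing the signals into the price.} Apply Lemma \ref{lem-build} to $\bG^n$ and $k$. The resulting process has the form
\[
U_t=\phi_0(t)+\sum_{t_j\le t}\phi_j(t)\psi_j,
\]
with deterministic functions $\phi_j$ that are smooth on $[t_j,T]$. Let $Z^\varepsilon$ be the strategy obtained by replacing the row vector $\phi_j(t)$, for $j\ge1$, with
\[
\phi_j(t)+\varepsilon\big(1,\;t-t_j,\;\tfrac12(t-t_j)^2\big).
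\]
The new process $U^\varepsilon$ is $\bG^n$-adapted.

Subtract from $U^\varepsilon$ the contributions of $\phi_0$ and $\psi_1,\dots,\psi_{j-1}$. The right derivatives of order $0,1,2$ of the remainder at $t_j$ form the vector $(F_j+\varepsilon\,\mathrm{Id})\psi_j$, with a deterministic matrix $F_j$. For small $\varepsilon>0$ all matrices $F_j+\varepsilon\,\mathrm{Id}$ are invertible. By induction and right-continuity, $U^\varepsilon$ generates $\bG^n$. So $\bG^{Z^\varepsilon}=\bG^n$, and \eqref{split} and \eqref{vartheta} give
\[
J(Z^\varepsilon,\bG^{Z^\varepsilon})=V^\circ+\int_0^T\tr(L_tH^{\bG^n}_t)\,dt+O(\varepsilon^2).
\]
Let $\varepsilon\to0$ and then $n\to\infty$.
\end{proof}

The proof also shows that
\begin{equation}\label{Pi}
\Pi=\sup_{\bG\subset\bF}\left(-\bE\int_0^TL_t[\check\xi_t]\,dt\right),
\end{equation}
and that the filtrations of Step 2 suffice in this supremum.

\section{When concealment pays}\label{sec-pay}

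We reduce the question to deterministic paths. Let $\mathscr D$ be the linear space of paths $h=(\eta,m,x)^\top$ on $[0,T]$ such that
\[
\dot h=Nh+Q^{1/2}f\ \text{ for some }f\in L^2,\qquad h_0=x\,(\gamma_2,0,1)^\top,
\]
where $x=0$ is required if $\Var(x_0)=0$. Let $\overline{\mathscr D}$ be its closure in $L^2$. The paths of $\xi-\bE\xi$ lie in $\overline{\mathscr D}$.

\begin{proposition}\label{prop-test}
$\Pi>0$ if and only if $\int_0^sL_t[h_t]\,dt<0$ for some $s\in(0,T]$ and some $h\in\mathscr D$.
\end{proposition}

\begin{proof}
Consider a filtration $\bG^n$ as in Step 2 above. Put $\mathcal I_n=\mathcal F_T$ and
\[
D^j_t=\bE[\xi_t|\mathcal I_j]-\bE[\xi_t|\mathcal I_{j-1}],\qquad 1\le j\le n .
\]
Conditional expectations of Hilbert space valued variables preserve closed subspaces. So the paths of $D^j$ lie in $\overline{\mathscr D}$. The sum $\check\xi_t=\sum_{t_j>t}D^j_t$ is orthogonal, and hence
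\begin{equation}\label{incr}
\bE\int_0^TL_t[\check\xi_t]\,dt=\sum_{j=1}^n\bE\int_0^{t_j}L_t[D^j_t]\,dt .
\end{equation}
If no pair $(s,h)$ as in the statement exists, the right side is nonnegative. Then $\Pi=0$ by \eqref{Pi}.

Conversely, let $(s,h)$ be such a pair. For $R_0>0$ put
\begin{equation}\label{bridge}
R_t=R_0+\int_0^t|f_r|^2dr,\qquad H_t=\frac{h_th_t^\top}{R_t}\,\mathbf 1_{\{t<s\}} .
\end{equation}
On $[0,s)$ we have
\[
NH+HN^\top+Q-\dot H=\Big(Q^{1/2}-\frac{hf^\top}{R}\Big)\Big(Q^{1/2}-\frac{hf^\top}{R}\Big)^\top\succeq0,
\]
and $H$ jumps downwards at $s$. Thus $H\in\mathscr H$ whenever $R_0\Var(x_0)\ge x^2$. As $R_0\to\infty$,
\[
R_0\int_0^T\tr(L_tH_t)\,dt\to\int_0^sL_t[h_t]\,dt<0 .
\]
Hence $\Pi>0$ by Theorem \ref{thm-red}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-pay}]
i) Here $\check M=0$. By \eqref{L}, $L_t[(\eta,0,x)^\top]=\lambda X^2+\dot P_t[\theta]$. This is nonnegative because $P(\tau)$ is nonincreasing. The claim follows from \eqref{split} and $\Pi\ge0$.

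ii) By \eqref{L2}, $L_t=a\ell_1^2-\ell_2\ell_3$ for three linear forms in $(X,y,w)$. These variables are an invertible linear function of $h$. At $t=T$ the forms are
\[
X-\frac{\rho y-\gamma_1w}{2a},\qquad w-\alpha X,\qquad\gamma_1X,
\]
which are linearly independent. By analyticity they are independent for all but finitely many $t$. For such $t$ the open cone $\{h:L_t[h]<0\}$ is nonempty and symmetric, so it contains a rational vector with $x=1$.

Enumerate the rational vectors with $x=1$ as $z_1,z_2,\dots$. By monotone convergence, $\int_0^T\min_{i\le n}L_t[z_i]\,dt<0$ for large $n$. This gives a bounded measurable path with $x=1$ and negative integral. It lies in $\overline{\mathscr D}$ because $\sigma$, $\nu$ and $\Var(x_0)$ are positive. Proposition \ref{prop-test} applies.

iii) Let $h\in\mathscr D$ with $x=1$. Since $\sigma=0$, we have $\eta_0=\gamma_2$ and $\dot\eta=-\rho m=-\rho(\eta-\gamma_2X)$. So \eqref{L} reads
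\[
L_t[h_t]=\lambda X_t^2+X_t\dot\eta_t+\frac{d}{dt}\big(P_t[\theta_t]\big).
\]
The functions $X$ that arise are dense in $L^2$. Comparing with \eqref{vs}, the infimum of $\int_0^sL_t[h_t]\,dt$ over these paths is $v_s-v_0$.

Put $\bar v=v_0-\inf_sv_s$. If $\bar v>0$, then $\Pi>0$ by Proposition \ref{prop-test}. If $\bar v<\infty$, homogeneity and continuity give $\int_0^sL_t[h_t]\,dt\ge-\bar v\,x^2$ on $\overline{\mathscr D}$. The variances of the third components of the $D^j$ add up to $\Var(x_0)$. Hence \eqref{incr} yields $\Pi\le\bar v\Var(x_0)$.

For the limit, fix $s$ and a path $h$ with $x=1$. Use \eqref{bridge} with $R_0=1/\Var(x_0)$ and $f=(\dot m/\nu)e_2$. As $\nu\to\infty$ we have $R_t\to R_0$ uniformly, while $L$ does not depend on $\nu$. Optimizing over $(s,h)$ gives $\liminf\Pi\ge\bar v\Var(x_0)$.

Now let $\lambda=0$. By Proposition \ref{prop-ric} i), $v_0$ is the minimum of $\frac{\gamma_2}2+\int_0^TX\dot y\,dt$, where $\dot\theta=\cA\theta+\cB X$ and $\theta_0=(\gamma_2,\alpha)^\top$. For fixed $X$ this functional is affine in $\gamma_1\in[0,\gamma_2\rho/\alpha]$. At the two endpoints we have, respectively,
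\[
\gamma_2\rho X=\dot y+\rho y\qquad\text{and}\qquad \gamma_2\rho\kappa X=\ddot y+(\rho+\kappa)\dot y+\rho\kappa y,\quad\dot y_0=0 .
\]
In both cases the functional is at least
\[
\frac{y_T^2}{2\gamma_2}+\frac1{\gamma_2\rho'}\int_0^T\dot y_t^2\,dt\ \ge\ \frac{\gamma_2}{2+\rho'T},
\]
with $\rho'=\rho$ in the first case and $\rho'=\rho\kappa/(\rho+\kappa)<\rho$ in the second. In the first case the bound is attained and equals $v_T$. Since $0<\gamma_1<\gamma_2\rho/\alpha$, it follows that $v_0>v_T$.

iv) For $x=0$, formula \eqref{L} becomes
\begin{equation}\label{L0}
\gamma_2^2L_t[h]=\big(\lambda+\rho^{-1}g'(T-t)\big)\eta^2+2g(T-t)\,\eta m+\tilde a\,m^2 .
\end{equation}
The space $\overline{\mathscr D}$ contains all $(\eta,m,0)^\top$ with $\eta,m\in L^2$. So $\Pi>0$ if and only if \eqref{L0} fails to be positive semidefinite for some $t$. This is the stated condition.

v) Now $\eta_0=0$ and $\dot\eta=-\rho m$. By \eqref{L0},
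\[
\gamma_2^2\int_0^sL_t[h_t]\,dt=\int_0^s\Big(\lambda\eta_t^2+\frac{\tilde a}{\rho^2}\dot\eta_t^2\Big)dt-\frac{g(T-s)}{\rho}\,\eta_s^2 .
\]
For given $\eta_s$, the infimum of the integral on the right is $\rho^{-1}\sqrt{\lambda\tilde a}\coth(\rho s\sqrt{\lambda/\tilde a})\,\eta_s^2$. This proves \eqref{coth}.

The function $g$ is continuous and nondecreasing, and $g(0)<0$. Hence \eqref{coth} holds exactly for $T$ in an interval $(T^*,\infty)$ with $T^*>0$. The right side of \eqref{coth} decreases to $\sqrt{\lambda\tilde a}$ as $s\to\infty$. So $T^*<\infty$ if and only if $g_\infty>\sqrt{\lambda\tilde a}$, which is \eqref{crit}.
\end{proof}

\section{Long horizons}\label{sec-long}

In this section $x_0$ is deterministic and $\nu>0$. For $H\in\mathscr H$ we then have $H_0=0$, and the third row and column of $H$ vanish. We drop them. Put
\[
d_t=g_\infty-g(T-t),\qquad \ell(H)=\lambda H_{11}+2g_\infty H_{12}+\tilde aH_{22}.
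\]
The function $d$ is nonnegative and nondecreasing. By \eqref{L0},
\begin{equation}\label{trace}
\gamma_2^2\tr(L_tH_t)=\ell(H_t)+\rho^{-1}\dot d_tH_{11,t}-2d_tH_{12,t}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-long} i) and ii)]
By Proposition \ref{prop-ric} iii), $\int_0^T(d_t+\dot d_t)\,dt$ is bounded in $T$. Clearly $\Gamma>0$ if and only if $g_\infty>\sqrt{\lambda\tilde a}$, which is \eqref{crit}.

\emph{Step 1: $\Pi\le\Gamma T+O(1)$.} Let $H\in\mathscr H$. By \eqref{H}, $dH_{11}\le(\sigma^2-2\rho H_{12})\,dt$. Integration by parts gives
\[
0\le d_TH_{11,T}\le\int_0^T\big(\dot d_tH_{11,t}-2\rho\,d_tH_{12,t}+\sigma^2d_t\big)\,dt .
\]
Let $\bar H=\frac1T\int_0^TH_t\,dt$. Then \eqref{trace} yields
\[
\gamma_2^2\int_0^T\tr(L_tH_t)\,dt\ \ge\ T\,\ell(\bar H)-\frac{\sigma^2}{\rho}\int_0^Td_t\,dt .
\]
It remains to show that $-\ell(\bar H)\le\gamma_2^2\Gamma$. If $\bar H_{22}=0$, then $\bar H_{12}=0$ and $\ell(\bar H)\ge0$. Otherwise put $r=-\bar H_{12}/\bar H_{22}$, so that $\bar H_{11}\ge r^2\bar H_{22}$. Inequality \eqref{H} on $[0,T]$ and $H_T\succeq0$ give
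\[
\begin{pmatrix}\sigma^2+2\rho r\bar H_{22}&-\rho\bar H_{22}\\-\rho\bar H_{22}&\nu^2\end{pmatrix}=N\bar H+\bar HN^\top+Q\succeq0 .
\]
The determinant is nonnegative, which implies $\bar H_{22}\le\nu p(r)/\rho$. Therefore
\[
-\ell(\bar H)\le\frac{\nu p(r)}{\rho}\big(2g_\infty r-\tilde a-\lambda r^2\big)^+ .
\]
For $r<0$ the right side vanishes, because $g_\infty>-\sqrt{\lambda\tilde a}$. This proves the bound. Since $\Pi\ge0$, it also proves i) when $\Gamma=0$.

\emph{Step 2: the policy.} Let $\Gamma>0$ and $p=p(r_*)$. Then $p^2-\sigma^2=2\nu r_*p$ and $\delta=2\rho\nu p/(p^2+\sigma^2)$. We compute
\begin{equation}\label{covs}
\begin{gathered}
\Var(\Xi_t)=(p^2+\sigma^2)\frac{e^{2\delta t}-1}{2\delta},\qquad
\Cov(M_t,\Xi_t)=\nu p\,\frac{e^{\delta t}-1}{\delta},\\
\Cov(\eta_t,\Xi_t)=\sigma^2\frac{e^{\delta t}-1}{\delta}-\rho\nu p\,\frac{e^{\delta t}-1-\delta t}{\delta^2}.
\end{gathered}
\end{equation}
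In particular, $\pi$ extends smoothly to $t=0$.

For $s\le t$, the vector $\xi_s-\pi_s\Xi_s$ is uncorrelated with $\Xi_s$ and with $\Xi_t-\Xi_s$. Hence $\Xi_{t'}$ is independent of $\mathcal G^*_t$ for all $t'>t$, and by continuity for $t'=t$. It follows that $\check\xi=\pi\Xi$ and $H^{\bG^*}_t=\Var(\Xi_t)\pi_t\pi_t^\top$. By \eqref{covs},
\[
H^{\bG^*}_t\longrightarrow\frac{\nu p}{\rho}\begin{pmatrix}r_*^2&-r_*\\-r_*&1\end{pmatrix}
\]
exponentially fast. The value of $\ell$ at the limit is $-\gamma_2^2\Gamma$. So \eqref{trace} gives
\[
\int_0^T\tr(L_tH^{\bG^*}_t)\,dt=-\Gamma T+O(1).
\]

Lemma \ref{lem-build} provides an admissible pair $(Z^*,\bG^*)$ with $\hat X=\bar k\hat\theta$. Equivalently $X=\bar k\theta+\check X^p-\bar k\check\theta^p$, which is \eqref{Xstar}. Insert this into \eqref{dtheta}. The matrix $\cA+\cB\bar k$ is stable and $\check\xi$ is bounded in $L^2$. Hence $\bE|\theta_t|^2$ is bounded uniformly in $t$ and $T$. The middle term of \eqref{split} equals $a\bE\int((\bar k-k_t)\hat\theta_t)^2dt$, which is $O(1)$ by Proposition \ref{prop-ric} iii). Thus
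\[
J(Z^*,\bG^*)=V^\circ-\Gamma T+O(1).
\]
Together with Step 1 and $V=V^{\rm ann}$, this proves i) and $J(Z^*,\bG^*)=V+O(1)$.

\emph{Step 3: the price suffices if $\sigma=0$.} The formula for $r_*$ follows by maximizing a cubic. It shows that $r_*\ge g_\infty/\lambda>\sqrt{\tilde a/\lambda}$.

Rescale $\Xi$ so that $d\Xi_t=e^{\delta t}dW^0_t$. This does not change $\pi\Xi$. Differentiating $\pi$ gives
\[
d\hat\xi_t=N\hat\xi_t\,dt+(\nu e_2-e^{\delta t}\pi_t)\Big(dW^0_t-\frac{e^{\delta t}\,\Xi_t}{\Var(\Xi_t)}\,dt\Big).
\]
Put $z=\delta t$ and recall that $\delta=\rho/r_*$. The first two entries of $\nu e_2-e^{z}\pi_t$ are
\[
2\nu r_*\frac{e^z(e^z-1-z)}{e^{2z}-1}\qquad\text{and}\qquad-\nu\,\frac{e^z-1}{e^z+1}.
\]
Consequently
\[
d\hat\eta_t=-\rho\hat M_t\,dt-\mu_t\,d\hat M_t,\qquad \mu_t=2r_*\frac{e^z(e^z-1-z)}{(e^z-1)^2}.
\]
The function $\mu$ is smooth on $[0,\infty)$, and $\mu\ge r_*$ because $\sinh z\ge z$.

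By \eqref{U}, $\gamma_2U=\gamma_2\bar k\vartheta+(\gamma_2\bar k_1-1)\hat\eta+\hat M$ up to a constant. Hence
\[
\gamma_2\,dU_t=\big(1-(\gamma_2\bar k_1-1)\mu_t\big)\,d\hat M_t+\big(\text{an affine function of }(\vartheta_t,\hat\eta_t,\hat M_t)\big)\,dt .
\]
Condition \eqref{crit} gives
\[
\gamma_2\bar k_1=\frac{\tilde a-\lambda}{\sqrt a\,\chi}>\frac{\sqrt{\tilde a}+\sqrt\lambda}{\sqrt a}>1+\sqrt{\lambda/\tilde a}.
\]
So $(\gamma_2\bar k_1-1)\mu_t>1$, and the coefficient of $d\hat M$ never vanishes.

We may therefore solve for $d\hat M$. The vector $(\vartheta,\hat\eta,\hat M)$ then satisfies a linear equation driven additively by $U$, with smooth deterministic coefficients and a deterministic initial value. It is thus adapted to $\bG^{Z^*}$. The same is true of $\bE[X_t|\mathcal G^*_t]=U_t+\hat X^p_t$. Since $\bG^{Z^*}\subset\bG^*$, the two filtrations produce the same process $C$, and hence the same cost.
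\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-long} iii)]
Let $I_t=\int_0^tW^0_s\,ds$, and define
\[
K=\sup_{\bG\subset\bF}\;2\int_0^1\bE[\check I_t\check W^0_t]\,dt .
\]
By Brownian scaling, the corresponding supremum on $[0,T]$ equals $KT^3$.

Let $H=H^\bG$. Since $0\preceq H\preceq\Sigma$, we have $H_{11}=O(T^3)$, $H_{12}=O(T^2)$ and $H_{22}=O(T)$, uniformly in $t$ and $\bG$. Moreover $-H_{12}=\rho\nu^2\bE[\check I\check W^0]+O(T)$ and $\int_0^Td_t\,dt=o(T)$. Therefore \eqref{trace} gives, uniformly in $\bG$,
\[
-\gamma_2^2\int_0^T\tr(L_tH_t)\,dt=2\rho\nu^2g_\infty\int_0^T\bE[\check I_t\check W^0_t]\,dt-\frac1\rho\int_0^T\dot d_tH_{11,t}\,dt+o(T^3).
\]
Here $g_\infty>0$, and the second integral is nonnegative. By \eqref{Pi}, $\limsup\Pi/T^3\le K\rho\nu^2g_\infty/\gamma_2^2$.

For the converse, take a filtration that nearly attains $KT^3$ and replace it by $\bF$ from time $T-\sqrt T$ on. The first integral changes by $O(T^{5/2})$. The second becomes at most $O(T^3)(g_\infty-g(\sqrt T))=o(T^3)$. This proves convergence.

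It remains to bound $K$. For $\epsilon>0$,
\[
2\bE[\check I_t\check W^0_t]\le\tfrac12\bE\big(\epsilon\check I_t+\epsilon^{-1}\check W^0_t\big)^2\le\tfrac12\Var\big(\epsilon I_t+\epsilon^{-1}W^0_t\big)=\tfrac12\Big(\frac{\epsilon^2t^3}{3}+t^2+\frac{t}{\epsilon^2}\Big).
\]
Minimizing over $\epsilon$ and integrating gives $K\le\frac13\big(\frac12+\frac1{\sqrt3}\big)<0.360$.

For the lower bound, hide $\Xi_t=\int_0^ts^{-1/6}dW^0_s$ as in Step 2. That is, let $\bG$ be generated by the residuals of the regression of $(I_t,W^0_t)$ on $\Xi_t$. Then
\[
2\bE[\check I_t\check W^0_t]=\frac{2\Cov(I_t,\Xi_t)\Cov(W^0_t,\Xi_t)}{\Var(\Xi_t)}
=\frac{2\cdot\frac{36}{55}t^{11/6}\cdot\frac65t^{5/6}}{\frac32t^{2/3}}=\frac{288}{275}\,t^2 .
\]
Hence $K\ge96/275>0.349$.
\end{proof}

\section{Conclusion}\label{sec-con}

When followers form their expectations from prices, liquidation with semimartingale strategies splits into a full-information trading problem and a linear problem of information design. Noise trading alone gives the investor no reason to conceal. A volatile unaffected price can, and under \eqref{crit} it allows price manipulation over long horizons.

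Several questions remain open. For a fixed horizon we have determined the sign of $\Pi$, but in general we have no closed formula for it. We do not claim that the infimum defining $V$ is attained, and we have not found the exact value of $K$. Our strategies also rely on commitment and on exact observation of the price. It would be interesting to know how much of the gain survives when either is weakened.

\end{document}
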